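# Lower bounds on general approximation schemes for min-max (regret) versions of polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the min-max or min-max regret version of a polynomial 0-1 problem with $k$ scenarios can be solved in time $U^k|I|^{O(1)}$, where $U$ bounds the optimal value. Scaling then gives an fptas running in time $(t/\varepsilon)^k|I|^{O(1)}$, where $t$ is the largest size of a solution. We show that this conversion is optimal in general. For every fixed $k\ge2$, we construct a polynomial problem, given by a membership oracle, whose min-max, max-min and min-max regret versions can be solved in the above time with $O(t+U^k)$ queries, whereas a $(1+\varepsilon)$-approximation requires $\Omega((t/\varepsilon)^k)$ queries. This holds for all $\varepsilon$ between a prescribed inverse polynomial in $t$ and a small constant. In the same model, we show that a scheme making polynomially many calls to an exact $k$-scenario solver must use coefficients of order $t/\varepsilon$, and that ratio $\rho\in(1,k)$ for the min-max version requires $\Omega(t^{\lceil k/\lfloor\rho\rfloor\rceil})$ queries. If the exponent of $h$-Clique is unbounded in $h$, the bounds on running time that are of order at least $t^5$ also hold without an oracle, for deterministic algorithms and up to a factor $t^2$.

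**Keywords:** min-max, min-max regret, approximation, fptas, scaling, pseudo-polynomial algorithm, lower bound.

## 1 Introduction

In robust combinatorial optimization, uncertain costs are often described by a list of $k$ scenarios. One then looks for a solution whose worst value, or worst regret, is as good as possible [9]. For constant $k$, these versions of many classical problems are *NP*-hard but admit pseudo-polynomial algorithms.

Several general theorems turn such algorithms into fully polynomial-time approximation schemes (fptas's). They exist for one objective [4, 12] and for several objectives [10, 11]. Aissi, Bazgan and Vanderpooten [3] gave faster schemes designed for min-max, max-min and min-max regret versions. The exact algorithms in their applications take time $U^k$, or $U^{k-1}$ for shortest path, times a fixed polynomial, where $U$ is an upper bound on the optimal value. Their schemes replace $U$ by $O(t/\varepsilon)$, where $t$ is the largest size of a solution. The factor $t$ pays for the accumulation of $t$ rounding errors. Because of it, the degree of the running time grows with $k$ even when $\varepsilon$ is fixed.

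The lower bounds we know of do not explain this factor. Lower bounds for exact pseudo-polynomial algorithms, such as those of [1], transfer to approximation schemes by taking $\varepsilon<1/U$. A bound $U^k$ then gives only $\varepsilon^{-k}$. The bounds of [6] for multidimensional knapsack concern budgets that must be met exactly, to which scaling does not apply. The closest work in method is that of Doron-Arad, Kulik and Shachnai [7], who hide a secret family among the bases of a matroid. We borrow from them the idea of hiding solutions, first behind an oracle and then behind a satisfiability instance. They rule out a pseudo-polynomial algorithm altogether, whereas we need problems that have a fast one.

In this paper, we show that the whole factor $(t/\varepsilon)^k$ is necessary for a general scheme. We also show that the size $t/\varepsilon$ of the scaled coefficients is optimal up to a constant. For the min-max version, we determine the best exponent of $t$, up to an absolute additive constant, for every non-integer ratio between 1 and $k$. These results are unconditional when feasibility is given by an oracle. The bounds on running time extend to ordinary inputs, with a loss of $t^2$, under a non-uniform form of $FPT\ne W[1]$. Our problems are constructed for the purpose, so the results limit general schemes and not algorithms for a particular classical problem.

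Section 2 gives the definitions and recalls the schemes. Section 3 describes the main construction. Section 4 contains the lower bounds in the oracle model, and Section 5 removes the oracle.

## 2 Preliminaries

### 2.1 Min-max, max-min and min-max regret versions

An instance $I$ consists of a feasible set $X\subseteq\{0,1\}^m$ and scenarios $c^1,\dots,c^k\in\mathbb N^m$. We view a solution $x$ as a set of elements and write $c(x)=\sum_{e\in x}c_e$. The largest size of a solution is $t$, and the largest coefficient is $c_{max}\ge1$. The *nominal* problems are to minimize or to maximize a single linear function over $X$.

The min-max version minimizes $\max_s c^s(x)$, and the max-min version maximizes $\min_s c^s(x)$. The min-max regret version minimizes $\max_s(c^s(x)-val_s^*)$, where $val^*_s=\min_{x\in X}c^s(x)$. When all solutions have the same size, the substitution $c\mapsto c_{max}-c$ makes this equivalent to the regret version of the maximization problem.

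Throughout, $\gamma$ denotes a sufficiently large **absolute** constant. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on the number of scenarios and on the other fixed parameters.

We call a version *$U^k$-solvable* if the following holds for every fixed $k\ge1$: given an instance with $k$ scenarios and an integer $U\ge\max\{1,opt(I)\}$, an optimal solution can be found in time $O(U^k|I|^\gamma)$.

### 2.2 Approximation

A solution is $\rho$-approximate if its value is within a factor $\rho$ of $opt(I)$. We compare our lower bounds with three known upper bounds.

**(S1)** If the min-max or max-min version can be solved in time $r(|I|,c_{max})$, where $r$ is a non-decreasing polynomial, then it has an fptas running in time $O\big(\log\frac{\log (m\,c_{max})}{\log(1+\varepsilon)}\cdot r(|I|,t/\varepsilon)\big)$ [3, Theorem 1].

**(S2)** For the min-max and min-max regret versions, a $(1+\varepsilon)$-approximation is obtained by solving at most $k+1$ nominal instances and one $k$-scenario instance whose optimal value is $O(t/\varepsilon)$ [3, Corollary 1 and the proofs of Proposition 1 and Theorem 2].

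**(S3)** For the min-max version, replacing disjoint groups of at most $R$ scenarios by their sums loses a factor at most $R$. This is the aggregation method of Chassein and Goerigk [5].

### 2.3 Models of computation

In the *oracle model*, the input consists of the scenarios and a few parameters of the feasible set, and an algorithm may query whether a given $x$ belongs to $X$. Lower bounds in this model apply to randomized algorithms that succeed with probability at least $1/2$. They rest on the following standard observation.

**Lemma 1** *Consider $A$ instances that differ only in one additional feasible solution, which is different for each instance. An algorithm that returns this solution on each of them makes at least $A/2-1$ queries in the worst case.*

**Proof:** Suppose that the algorithm makes at most $Q$ queries. Fix its random bits and answer every query as if there were no additional solution. At most $Q+1$ solutions are queried or returned, and with these bits the algorithm fails on all the other instances. Averaging gives $(Q+1)/A\ge1/2$. □

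A problem is *explicit* if there is no oracle and feasibility can be tested in time $O(|I|^\gamma)$. Time is measured on a random-access machine.

## 3 General construction

### 3.1 Feasible sets

Fix integers $K\ge2$, $a\ge0$ and $h\ge1$. The hard instances will have $K$ scenarios. Let $n$ be an even integer, let $B$ be an integer with $1\le B\le n$, and put
$$n_0=n,\qquad n_1=\dots=n_a=B,\qquad n_{a+1}=1,\qquad M=nB^a .$$

A *word* is a sequence $f\in[n]^h$, which we identify with the set $\{(r,f_r):r\in[h]\}$. A *cell* consists of a left copy and a right copy of $[h]\times[n]$. The ground set is made of $K$ *groups* of cells. Group $j$ is divided into *layers* $(j,0),\dots,(j,a+1)$, and layer $(j,i)$ has $n_i$ cells. Thus there are $\Theta(n)$ cells and $m=\Theta(n^2)$ elements.

The content of a cell in a set $x$ is written as a pair (left part, right part). The *word solution* $x^f$ has content $(f,f)$ in every cell.

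A cell is *regular* in $x$ if it contains exactly $2h$ elements of $x$. Its *excess* is the size of its left part minus $h$, so the excess of a regular cell lies in $[-h,h]$. Let $e_{j,i}$ be the total excess of layer $(j,i)$. Group $j$ is *raised* in $x$ if all its cells are regular and
$$(e_{j,a+1},\dots,e_{j,1},e_{j,0})\ \ge_{\rm lex}\ (0,\dots,0,n/2).$$

We define two families of sets:

- $Y$ consists of the sets with at least one raised group and with all cells regular;
- $Y'\supseteq Y$ consists of the sets with at least one raised group and with at most $4h$ elements in each cell.

For a set $W$ of words, our feasible sets are
$$X=Y\cup\{x^f:f\in W\},\qquad X'=Y'\cup\{x^f:f\in W\}.$$
In both cases $t=\Theta(n)$, and all solutions of $X$ have the same size. No word solution belongs to $Y'$. The input gives $n$ and $B$, so only $W$ is hidden.

**Lemma 2** *Let $Z$ be $Y$ or $Y'$. A linear function with integer coefficients can be optimized over $Z$ in time $O(|I|^\gamma)$. Given $k$ scenarios and an integer $V\ge1$, one can find in time $O(V^k|I|^\gamma)$:*

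*(a) for each vector in $\{0,\dots,V\}^k$ of the form $(c^s(x)-\min_{z\in Z}c^s(z))_s$ with $x\in Z$, a solution attaining it;*

*(b) a solution $x\in Z$ maximizing $\min\{V,\min_sc^s(x)\}$.*

**Proof:** Fix the raised group and the layer that decides the lexicographic comparison. Each remaining condition concerns either the size of one cell or the excess of one layer. Scan the elements layer by layer and cell by cell, recording these two counters. Taking the union over the $K(a+2)$ choices represents $Z$ by the source-sink paths of an acyclic graph of size $O(mn)$. This proves the first statement.

For (a), replace the arc costs in each scenario by their reduced costs with respect to distances from the source. These are non-negative integers, so it suffices to store at each node the attainable vectors in $\{0,\dots,V\}^k$. For (b), store the attainable value vectors with each coordinate capped at $V$. □

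We now define the hard instances. Put $\theta=(4h)^{-(a+2)}$.

**Lemma 3** *Let $\varepsilon\le\theta/B^a$. For each of the three versions, over $X$ or over $X'$, there are $K$ scenarios such that, whenever $W\neq\emptyset$, every $(1+\varepsilon)$-approximate solution is a word solution. The scenarios do not depend on $W$, and their coefficients have $O(\log n)$ bits.*

**Proof:** Let $w_0=1$ and $w_{i+1}=4hn_iw_i$. Since $w_{i+1}\ge4w_i$, we have
$$\sum_{l<i}hn_lw_l=\frac{w_1+\dots+w_i}{4}\le\frac{w_i}{3}.\tag{1}$$

We claim that a raised group $j$ satisfies $\sum_iw_ie_{j,i}\ge n/2$. This is immediate if $e_{j,i}=0$ for all $i\ge1$. Otherwise, take the largest $i$ with $e_{j,i}\ne0$. By (1), the sum is at least $2w_i/3\ge n/2$.

Let $\sigma=\sum_{i=0}^{a+1}hn_iw_i$. By (1), $\sigma\le w_{a+2}/3=M/(3\theta)$, and hence $\varepsilon\sigma<n/2$.

For the min-max version, scenario $j$ gives cost $w_i$ to the left elements of layer $(j,i)$, for each $i$, and cost 0 to all other elements. Word solutions have value $\sigma$. By the claim, solutions of $Y'$ have value at least $\sigma+n/2>(1+\varepsilon)\sigma$.

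For the regret version, use the same scenarios. Choosing $2h$ right elements in each cell of group $j$, and $2h$ left elements in every other cell, gives a solution of $Y$. Hence $val_j^*=0$, and regrets are equal to values.

For the max-min version, put the coefficients on the right elements instead. Word solutions have value $\sigma$. The cells of a raised group are regular, so solutions of $Y'$ have value at most $\sigma-n/2<\sigma/(1+\varepsilon)$. □

### 3.2 Exchanges

We prepare to show that, when the numbers are small, all word solutions outside a short list can be replaced by solutions of $Y$ or $Y'$.

For a cell $\alpha$ and $P\subseteq[h]\times[n]$, let $\kappa^s_\alpha(P)$ be the value in scenario $s$ of the content $(P,P)$ in $\alpha$. For a word $f$, put
$$\bar\kappa^s_\alpha(f)=\kappa^s_\alpha(f)-\min_{g\in[n]^h}\kappa^s_\alpha(g).$$

Fix a word $f$, a set $F$ of cells, and a word $g_\alpha\ne f$ for each $\alpha\in F$. Given $y\in\{-1,0,1\}^F$, define $x(y)$ from $x^f$ by giving cell $\alpha$ the content
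$$(f\cup g_\alpha,\ f\cap g_\alpha)\ \text{ if }y_\alpha=1,\qquad (f\cap g_\alpha,\ f\cup g_\alpha)\ \text{ if }y_\alpha=-1 .$$
All cells remain regular, and the excess of $\alpha$ is $y_\alpha|g_\alpha\setminus f|$. In scenario $s$, the values of these two contents add up to $\kappa^s_\alpha(f)+\kappa_\alpha^s(g_\alpha)$.

Suppose that $y$ is not zero on group $j$, and let $(j,i)$ be the highest layer on which it is not zero. We say that $y$ *raises* group $j$ if $y\ge0$ on this layer and, when $i=0$, at least $n/2$ of its entries there are equal to 1. In that case group $j$ is raised in $x(y)$, so $x(y)\in Y$.

**Lemma 4** *For each cell $\alpha$, let $g^s_\alpha$ be a word minimizing $\kappa_\alpha^s$. If $f$ is none of these words, then some $x\in Y$ satisfies*
$$c^s(x)\le c^s(x^f)-\tfrac12\sum_\alpha\bar\kappa^s_\alpha(f).$$
*Moreover, the nominal problems over $X$ and $X'$ can be solved in time $O(|I|^\gamma)$ with $O(t)$ queries.*

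**Proof:** Take $g_\alpha=g_\alpha^s$ in every cell. Let $y$ be 1 on group 1 and $-1$ elsewhere. Both $x(y)$ and $x(-y)$ belong to $Y$, and their values add up to $2c^s(x^f)-\sum_\alpha\bar\kappa_\alpha^s(f)$. One of them satisfies the inequality.

To minimize $c^s$, it is therefore enough to optimize over $Y$ or $Y'$ and to test the words $g^s_\alpha$, each of which is computed position by position. The argument does not use the signs of the coefficients, so it also applies to maximization. □

A *twin* of $f$ at $\alpha$ is a word $g\ne f$ such that $\kappa^s_\alpha(g)=\kappa^s_\alpha(f)$ for all $s$. Suppose that every $g_\alpha$ is a twin of $f$ at $\alpha$. Then the two modifications of cell $\alpha$ change the value vector by opposite integer vectors $\delta_\alpha$ and $-\delta_\alpha$, so
$$c^s(x(y))=c^s(x^f)+\sum_{\alpha\in F}y_\alpha\delta^s_\alpha.\tag{2}$$
The number $\delta_\alpha^s$ is the value of the left copy of $g_\alpha\setminus f$ minus the value of the right copy of $f\setminus g_\alpha$. Since coefficients are non-negative,
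$$|\delta^s_\alpha|\le\kappa^s_\alpha(g_\alpha\setminus f)=\kappa^s_\alpha(f\setminus g_\alpha)\le\kappa_\alpha^s(f)\qquad\text{and}\qquad|\delta_\alpha^s|\le h\,c_{max}.\tag{3}$$

**Lemma 5** *Given a cell $\alpha$ and $b\ge0$, one can compute in time $O((b+1)^k|I|^\gamma)$ a list $L_\alpha(b)$ of at most $(b+1)^k$ words with the following property. Every word $f\notin L_\alpha(b)$ with $\bar\kappa^s_\alpha(f)\le b$ for all $s$ has a twin at $\alpha$.*

**Proof:** The vector $(\bar\kappa^s_\alpha(f))_s$ is a sum of $h$ non-negative integer vectors, the $r$-th of which depends only on $f_r$. Dynamic programming over the positions finds one word for each attainable vector in $[0,b]^k$. These words form the list. □

The next lemma is responsible for the factor $t^K$. A single application of the pigeonhole principle may give a very small exchange, so we combine many disjoint exchanges.

**Lemma 6** *Let $F$ contain at least three quarters of the cells of every layer. Let $\delta_\alpha\in\mathbb Z^k$, for $\alpha\in F$, satisfy $\sum_{\alpha\in F}|\delta^s_\alpha|\le V$ for all $s$. If*
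$$(V+1)^k<(M/4^{a+1})^K,\tag{4}$$
*then some $y\in\{-1,0,1\}^F$ raises a group and satisfies $\sum_\alpha y_\alpha\delta_\alpha=0$.*

**Proof:** We proceed in rounds. Initially all cells of $F$ are unused. At the start of a round, all used cells lie in the layers $(j,0)$, and each of these layers has fewer than $n/2$ used cells. Hence each layer $(j,i)$ has at least $n_i/4$ unused cells of $F$.

Order the unused cells of $F$ in each layer, and consider the sets obtained by choosing an initial segment in every layer. There are at least $(M/4^{a+1})^K$ such sets. The sums of $\delta_\alpha$ over subsets of $F$ take at most $(V+1)^k$ values. By (4), two distinct sets have the same sum.

Let $z$ be the difference of their incidence vectors. Then $z\ne0$ and $\sum_\alpha z_\alpha\delta_\alpha=0$. Moreover, within each layer all non-zero entries of $z$ have the same sign.

If $z$ is non-zero on a layer $(j,i)$ with $i\ge1$, then $z$ or $-z$ raises group $j$, and we are done. Otherwise, record $z$ and mark the cells of its support as used.

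If the first case never occurs, some layer $(j,0)$ eventually has at least $n/2$ used cells. Change the sign of each recorded vector, if necessary, so that it is non-negative on $(j,0)$. These vectors have disjoint supports, and their sum is the required $y$. □

## 4 Lower bounds in the oracle model

### 4.1 Algorithms polynomial in an upper bound on the optimal value

**Proposition 1** *For every $k\ge1$ there is a constant $\beta>0$ with the following property. Given $k$ scenarios and an integer $U\ge\max\{1,opt(I)\}$ with $U^k\le\beta M^K$, each of the three versions over $X$ can be solved in time $O(U^k|I|^\gamma)$ with $O(t+U^k)$ queries, whatever the set $W$.*

**Proof:** Put $V=8khK(a+2)U$, and choose $\beta$ small enough for (4) to hold. For any constant $\lambda$, the lists $L_\alpha(\lambda U/n_i)$, where $\alpha$ ranges over the cells of all layers $(j,i)$, have total size at most
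$$K\sum_i n_i(\lambda U/n_i+1)^k=O(t+U^k).\tag{5}$$

*Min-max and min-max regret.* Let $L$ consist of the words $g^s_\alpha$ of Lemma 4, for all $s$ and $\alpha$, together with the lists $L_\alpha(8kU/n_i)$. We claim that, if $f\notin L$ and $x^f$ has regret at most $U$ in every scenario, then some solution of $Y$ has the same value vector as $x^f$.

Since $Y\subseteq X$, Lemma 4 gives
$$\sum_\alpha\bar\kappa^s_\alpha(f)\le2U\quad\text{for all }s.\tag{6}$$
Let $F$ contain those cells $\alpha$ of each layer $(j,i)$ for which $\bar\kappa^s_\alpha(f)\le8kU/n_i$ for all $s$. By (6), each scenario excludes at most $n_i/(4k)$ cells of the layer. Thus $F$ contains at least three quarters of every layer. By Lemma 5, we can choose a twin $g_\alpha$ for every $\alpha\in F$.

The coefficients may be much larger than $U$, so we bound the vectors $\delta_\alpha$ through the regret. Fix $s$. Let $\Delta_j$ be the sum of $|\delta^s_\alpha|$ over the cells of $F$ in group $j$, and let $\Delta=\sum_j\Delta_j$. Choose $j$ with $\Delta_j\le\Delta/2$, and define $y$ as follows:

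- $y_\alpha=1$ on the $n/2$ cells of $F$ in layer $(j,0)$ with the smallest $|\delta_\alpha^s|$;
- $y_\alpha=0$ on the rest of group $j$;
- $y_\alpha=-\operatorname{sign}\delta^s_\alpha$ on the cells of $F$ in the other groups.

Then $x(y)\in Y$, and (2) gives
$$-U\le c^s(x(y))-c^s(x^f)\le\tfrac23\Delta_j-(\Delta-\Delta_j)\le-\Delta/6 .$$
Hence $\Delta\le6U\le V$. The claim now follows from Lemma 6 and (2).

In both versions an optimal solution has all its regrets at most $U$, because regrets never exceed values. It therefore suffices to test the words of $L$, apply Lemma 2(a) with bound $U$, and return the best feasible solution found.

*Max-min.* Since $U\ge opt(I)$, we may maximize $\min\{U,\min_sc^s(x)\}$. This objective is unchanged when all coefficients are capped at $U$, and we cap them. For every subset of the scenarios, compute the lists $L_\alpha(8khU/n_i)$ with the other scenarios replaced by zero. Let $L$ be the union of all these lists, and let $f\notin L$.

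For each scenario $s$ and each layer $(j,i)$, *freeze* the $\lfloor n_i/(4k)\rfloor$ cells with the largest $\kappa^s_\alpha(f)$. The set $F$ of the remaining cells contains at least three quarters of every layer. Call $s$ *saturated* if the frozen cells contribute at least $U$ to $c^s(x^f)$.

If $s$ is not saturated and $\alpha\in F$ lies in layer $(j,i)$, then
$$\kappa^s_\alpha(f)\le8khU/n_i .$$
Indeed, if $n_i\ge4k$, at least $n_i/(8k)$ frozen cells each contribute at least $\kappa_\alpha^s(f)$. If $n_i<4k$, the inequality follows from $\kappa^s_\alpha(f)\le2hU$.

Consequently $f$ has a twin at every $\alpha\in F$ with respect to the non-saturated scenarios. By (3), these scenarios satisfy $\sum_{\alpha\in F}|\delta^s_\alpha|\le V$. Lemma 6 gives a solution $x(y)\in Y$ with the same values as $x^f$ in these scenarios. It agrees with $x^f$ on the frozen cells, so its value is at least $U$ in the saturated scenarios.

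It therefore suffices to test the words of $L$ and apply Lemma 2(b) with bound $U$. In all cases, (5) and Lemma 4 bound the number of queries. □

**Theorem 1** *For all integers $K\ge2$ and $a\ge1$, there are a constant $\theta>0$ and a family of feasible sets in the oracle model, each with solutions of a single size, such that:*

*(i) the nominal problems can be solved in time $O(|I|^\gamma)$ with $O(t)$ queries;*

*(ii) the min-max, max-min and min-max regret versions are $U^k$-solvable, with $O(t+U^k)$ queries;*

*(iii) for every even $n$ and every $\varepsilon\in[n^{-a},\theta]$, a $(1+\varepsilon)$-approximation of any of these versions with $K$ scenarios requires $\Omega((t/\varepsilon)^K)$ queries on instances with $t=\Theta(n)$ and $m=\Theta(n^2)$.*

**Proof:** Take $h=K(a+1)$, so that there are at least $M^K$ words. The family consists of the sets $X$ for which $W$ is contained in the first $M^K$ words in lexicographic order.

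Statement (i) is Lemma 4. For (ii), use Proposition 1 if $U^k\le\beta M^K$. Otherwise $M^K=O(U^k)$, and we test all $M^K$ candidate words and apply Lemma 2.

For (iii), take $B=\lfloor(\theta/\varepsilon)^{1/a}\rfloor$. Then $1\le B\le n$, $\varepsilon\le\theta/B^a$ and $M=\Theta(t/\varepsilon)$. Apply Lemmas 3 and 1 to the $M^K$ instances in which $W$ is a singleton. □

**Corollary 1** *For the min-max and min-max regret versions of the problem of Theorem 1, with $K$ scenarios and $\varepsilon$ in the stated range, scheme (S2) applied to the algorithms of (i) and (ii) makes an optimal number of queries, up to a constant factor.*

**Proof:** It makes $O((t/\varepsilon)^K)$ queries. □

### 4.2 Algorithms polynomial in the largest coefficient

Scheme (S1) is stated in terms of $c_{max}$ and allows an arbitrary polynomial $r$. To show that its argument $t/\varepsilon$ is also optimal, we use the feasible sets $X'$.

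**Proposition 2** *If $k<2K$ and $c_{max}<M/(2h)$, the min-max and max-min versions over $X'$ can be solved in time $O((t\,c_{max})^k|I|^\gamma)$ with $O(t\,c_{max}^k)$ queries, whatever the set $W$.*

**Proof:** Let $L=\bigcup_\alpha L_\alpha(2h\,c_{max})$. We show that, for every $f\notin L$, some solution of $Y'$ is at least as good as $x^f$ in every scenario. The result then follows by testing the words of $L$ and applying Lemma 2 with $V=t\,c_{max}$.

Choose a twin $g_\alpha$ of $f$ at every cell. Let $\mu^s_j$ be the sum of $\kappa^s_\alpha(f\setminus g_\alpha)$ over the cells of group $j$. Say that $s$ is *attached* to $j$ if $\mu^s_j>\sum_{l\ne j}\mu^s_l$. A scenario is attached to at most one group. Since $k<2K$, some group $j$ has at most one attached scenario. Let $s_0$ be that scenario, or any scenario if there is none.

We claim that some $y$ supported on group $j$ raises this group and satisfies $\sum_\alpha y_\alpha\delta^{s_0}_\alpha\le0$. Suppose not, and let $D_i$ be the sum of $|\delta_\alpha^{s_0}|$ over layer $(j,i)$. Fewer than $n/2$ cells of layer $(j,0)$ have $\delta^{s_0}_\alpha\le0$. By integrality, $D_0>n/2$.

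Now let $\alpha$ be a cell of layer $(j,i)$ with $i\ge1$. The vector that is 1 on $\alpha$, $-\operatorname{sign}\delta^{s_0}$ on layer $(j,i-1)$, and 0 elsewhere raises group $j$. Hence $\delta^{s_0}_\alpha>D_{i-1}$, and so $D_i>n_iD_{i-1}$. The single cell of the top layer then satisfies $\delta_\alpha^{s_0}>M/2>h\,c_{max}$. This contradicts (3) and proves the claim.

For the min-max version, take $x(y)$ on group $j$ and the content $(f\cap g_\alpha,f\cap g_\alpha)$ in every other cell. This solution belongs to $Y'$. By the claim, its value in scenario $s_0$ is at most that of $x^f$. In any other scenario $s$, group $j$ adds at most $\mu^s_j$ by (3), while the other groups save $\sum_{l\ne j}\mu_l^s\ge\mu_j^s$.

For the max-min version, apply the argument of the claim to $-\delta^{s_0}$, and use the content $(f\cup g_\alpha,f\cup g_\alpha)$ outside group $j$. The value in scenario $s_0$ does not decrease. In any other scenario $s$, group $j$ loses at most $\mu_j^s$, while the other groups gain $\sum_{l\neq j}\mu^s_l$. □

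**Theorem 2** *For all integers $d\ge K\ge2$ and $a\ge1$, there are a constant $\theta>0$ and a family of feasible sets in the oracle model such that:*

*(i) the nominal problems can be solved in time $O(|I|^\gamma)$;*

*(ii) the min-max and max-min versions with $K$ scenarios can be solved in time $O(c_{max}^d|I|^{K+\gamma})$;*

*(iii) for every even $n$ and every $\varepsilon\in[n^{-a},\theta]$, a $(1+\varepsilon)$-approximation of either version with $K$ scenarios requires $\Omega((t/\varepsilon)^d)$ queries on instances with $t=\Theta(n)$ and $m=\Theta(n^2)$.*

**Proof:** Take $h=d(a+1)$ and the sets $X'$ for which $W$ is contained in the first $M^d$ words. Statement (i) is Lemma 4. For (ii), use Proposition 2 if $c_{max}<M/(2h)$. Otherwise, test all $M^d=O(c_{max}^d)$ candidate words and apply Lemma 2 with $V=t\,c_{max}$. Statement (iii) follows as in Theorem 1. □

On these instances, the running time of (S1) is thus optimal up to a power of $|I|$ that depends on neither $d$ nor $a$. Additional calls to the exact algorithm do not help either.

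**Corollary 2** *Fix integers $K\ge2$ and $a,b\ge1$. Consider a scheme that finds, for every feasible set, a $(1+\varepsilon)$-approximation of the min-max (resp. max-min) version with $K$ scenarios. Suppose that it accesses the feasible set through at most $(|I|/\varepsilon)^b$ calls to a membership oracle, a nominal solver, and an exact solver for the same version with fewer than $2K$ scenarios.*

*Then there is $\theta>0$ such that, for every large even $n$ and every $\varepsilon\in[n^{-a},\theta]$, the scheme calls the exact solver with $c_{max}=\Omega(t/\varepsilon)$ on some instance with $t=\Theta(n)$.*

**Proof:** Use the instances of Theorem 2(iii) with $d=3b+2K+1$. They satisfy $|I|/\varepsilon=O(M^3)$. Suppose that every call to the exact solver has $c_{max}<M/(2h)$. By Lemma 4 and Proposition 2, each call can be answered with $O(M^{2K})$ membership queries. The total is $O(M^{d-1})$, which contradicts Theorem 2(iii) for large $n$. □

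### 4.3 Larger ratios

The constant $\theta$ above depends on $K$. We now consider an arbitrary fixed ratio $1<\rho<K$ for the min-max version. Put
$$R=\lfloor\rho\rfloor,\qquad E=\lceil K/R\rceil\ge2 .$$
Suppose that $\rho$ is not an integer, that the nominal problem can be solved in time $O(|I|^\gamma)$, and that the min-max version is $U^k$-solvable. Then (S3), followed by (S2) with $\varepsilon=\rho/R-1$, gives ratio $\rho$ in time $t^E|I|^{O(1)}$. We show that the exponent $E$ is optimal.

Fix $h\ge1$ and a rational $\eta>0$ with $(1-3\eta)(R+1)>\rho$. Let $n\ge\max\{K,h\}$ be a prime, and let $N=\lceil(1-3\eta)(R+1)n\rceil$. In this subsection, a word is a polynomial of degree less than $h$ over $\mathbb F_n$, identified with its graph in $\mathbb F_n^2$.

The ground set consists of $K$ copies of $\mathbb F_n^2$, called *blocks*, and $x^f$ contains $f$ in every block. The feasible set $X''$ consists of the solutions $x^f$ with $f\in W$ and of all the sets of $N$ elements of a single block, which we call *block solutions*. Thus $t=Kn$. Block solutions can be represented by paths in an acyclic graph of size $O(mn)$, so Lemma 2 holds for them as well.

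**Proposition 3** *The nominal minimization problem over $X''$ can be solved in time $O(|I|^\gamma)$. Given $k$ scenarios and an integer $U\ge\max\{1,opt(I)\}$, the min-max version can be solved in time $O(U^k|I|^\gamma)$ if $k<E$ or $U<n/(2k)$. Both statements hold whatever the set $W$.*

**Proof:** We may assume that $n$ exceeds any given constant. We begin with a decoding step. Given $H\subseteq\mathbb F_n^2$ with $|H|\le(R+1)n/\eta$, we can compute a list of $O(n)$ words that includes every word with at least $\eta n$ points in $H$. To do so, split $H$ into $\lfloor\eta n/h\rfloor$ parts of size $O(1)$. Such a word has $h$ points in one part, so it is found by interpolating all the $h$-subsets of each part.

In each of the cases below, the algorithm tests the decoded words and compares them with the best block solution.

*Case $U<n/(2k)$.* Let $H$ be the set of elements of block 1 that have cost zero in all scenarios. If $|H|\ge N$, some block solution has value 0. Otherwise we decode $H$. This suffices, since a word solution of value at most $U$ has at least $n-kU>n/2$ points in $H$.

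*Case $k<E$.* Here $kR<K$. Let $x^f$ have value at most $U$. In each scenario, at most $R$ blocks carry more than a fraction $1/(R+1)$ of the cost of $x^f$. Hence there is a block in which the costs $b_1,\dots,b_k$ of $f$ satisfy
$$(R+1)b_s\le c^s(x^f)\quad\text{for all }s.\tag{7}$$
Consider the following linear program on the elements of this block:
$$\max\Big\{\sum_ez_e:\ 0\le z\le1,\ \ \sum_ec^s_ez_e\le(R+1)b_s\ \text{ for all }s\Big\}.$$
An optimal vertex has at most $k$ fractional coordinates. If the optimum is at least $N+k$, then by (7) some block solution is at least as good as $x^f$ in every scenario.

Otherwise, duality gives multipliers $\lambda_s\ge0$ such that, with $u_e=\sum_s\lambda_sc^s_e$,
$$(R+1)\sum_s\lambda_sb_s+\sum_e\max\{0,1-u_e\}<N+k\le(1-2\eta)(R+1)n .$$
Let $H=\{e:u_e\le1-\eta\}$. Then $|H|\le(R+1)n/\eta$. Moreover,
$$u(f)=\sum_s\lambda_sb_s<(1-2\eta)n<(1-\eta)^2n,$$
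so $f$ has more than $\eta n$ points in $H$. The set $H$ is computed from the block and the vector $b$ alone. We therefore try all $K(U+1)^k$ choices and decode each resulting set.

*Nominal problem.* Since $1<E$, every word $f$ has a block satisfying (7) with $k=1$. Let $H$ consist of the $(R+1)n$ cheapest elements of this block, and let $\tau$ be the largest cost in $H$. If $f$ has fewer than $\eta n$ points in $H$, then $b_1\ge(1-\eta)n\tau$. The $N$ cheapest elements of the block then cost at most $N\tau\le(R+1)b_1\le c^1(x^f)$. So it suffices to decode one set $H$ per block. □

**Theorem 3** *For every integer $K\ge2$ and every $1<\rho<K$, there is a family of feasible sets in the oracle model such that:*

*(i) the nominal minimization problem can be solved in time $O(|I|^\gamma)$;*

*(ii) the min-max version is $U^k$-solvable;*

*(iii) a $\rho$-approximation with $K$ scenarios requires $\Omega(t^{\lceil K/\lfloor\rho\rfloor\rceil})$ queries, even with coefficients in $\{0,1\}$ and $m=\Theta(t^2)$.*

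**Proof:** Take the sets $X''$ with $h=E$. Proposition 3 gives (i). It also gives (ii), except when $k\ge E$ and $U\ge n/(2k)$. In that case we test all $n^E=O(U^k)$ words and compare them with the block solutions.

For (iii), let scenario $j$ give cost 1 to the elements of block $j$ and cost 0 to the others. Word solutions have value $n$, and block solutions have value $N>\rho n$. Apply Lemma 1 to the $n^E$ singletons $W$. □

### 4.4 General remarks

The hard instances of Theorem 1 have optimal value $\Theta(t/\varepsilon)$. An error of order $t$ is therefore allowed, and yet approximating them requires as many queries, up to a constant factor, as solving them exactly.

The first part of the proof of Proposition 1 preserves the whole value vector. Hence, for the problem of Theorem 1, one can also decide in time $O(U^k|I|^\gamma)$ whether a given vector of $\{0,\dots,U\}^k$ is attained. The lower bound thus also applies to schemes that start from the exact-value version of a problem, as in [11].

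## 5 Lower bounds for explicit problems

Some assumption is needed to remove the oracle, since if $P=NP$ all the explicit problems considered here can be solved in a fixed polynomial time. We use the non-uniform form of $FPT\ne W[1]$ (see [8]).

**Hypothesis (H).** There is no constant $e$ such that, for every fixed $h$, the existence of an $h$-clique in a graph with $v$ vertices can be decided in time $O(v^e)$.

This hypothesis does not prescribe any exponent. We nevertheless obtain nearly tight bounds, because our exact algorithms can use whichever search algorithm is fastest. The search problem is circuit satisfiability with logarithmically many inputs, which is familiar from the study of $W[P]$ [2].

An instance of $\mathrm{SAT}_h$ consists of an integer $n$ in unary and a Boolean circuit of fan-in two with at most $n^3$ gates and at most $h\lfloor\log_2n\rfloor$ inputs. The question is whether the circuit is satisfiable. Let $e(h)$ be the infimum of the numbers $e\ge3$ such that $\mathrm{SAT}_h$ can be decided deterministically in time $O(n^e)$.

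**Lemma 7** *Under (H), for every integer $T\ge5$ there is an $h$ such that $T-1\le e(h)<T$.*

**Proof:** The function $e$ is non-decreasing. Enumeration gives $e(1)\le4$, and trying all values of $\lfloor\log_2n\rfloor$ inputs gives $e(h+1)\le e(h)+1$. An $h$-clique can be recognized by a circuit with $h\lceil\log_2v\rceil$ inputs and $O(v^2\log v)$ gates, which is an instance of $\mathrm{SAT}_h$ with $n=O(v)$. Hence $e$ is unbounded under (H). Take the largest $h$ with $e(h)<T$. □

**Theorem 4** *Assume (H). Let $d\ge K\ge2$ and $a\ge0$ be integers, and let $1<\rho<K$. For each row of the table with $T\ge5$, there are a constant $\theta>0$ and an explicit problem satisfying the time bounds (i) and (ii) of the indicated theorem, with the following property. For each version covered by that theorem, with $K$ scenarios, no deterministic algorithm achieves the indicated ratio in the indicated time, even on instances of size $O(t^3\log t)$.*

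| Theorem | $T$ | Ratio | Excluded time |
|---|---|---|---|
| 1 | $K(a+1)$ | $1+\varepsilon$, with $\varepsilon=\theta t^{-a}$ | $O((t/\varepsilon)^K/t^2)$ |
| 2 | $d(a+1)$ | $1+\varepsilon$, with $\varepsilon=\theta t^{-a}$ | $O((t/\varepsilon)^d/t^2)$ |
| 3 | $\lceil K/\lfloor\rho\rfloor\rceil$ | $\rho$ | $O(t^{T-2})$ |

**Proof:** Choose $h$ by Lemma 7. Use the feasible sets $X$, $X'$ and $X''$ respectively, with $B=n$ in the first two rows. In each case a word is described by $h$ symbols, each with $n$ possible values. The set $W$ is now given in the input by a circuit with at most $n^3$ gates, which reads the $\lfloor\log_2n\rfloor$ low-order bits of each symbol. Lemmas 2 to 6 and Propositions 1 to 3 hold for every fixed $h$ and every $W$. In particular, (i) holds.

*Exact algorithms.* Write $Q=U$ in the first and third rows, and $Q=c_{max}$ in the second. Only the cases not covered by Propositions 1 to 3 remain. In these cases the allowed factor, $U^k$ or $c_{max}^d$, is $\Omega(n^T)$. Solutions other than word solutions are handled by Lemma 2. If $Q\ge n^h$, we can test all words. Assume therefore that $Q<n^h$.

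For a threshold $z$, we express the condition that $x^f$ has objective value at least as good as $z$ by a circuit. For the min-max and max-min versions, we may cap the coefficients at $Q+1$. All numbers then have $O(\log n)$ bits, and table look-ups, polynomial evaluations and additions require $O(n^2\log n)$ gates.

For the regret version, first test the words $g_\alpha^s$ directly. By (6), we may then restrict the search to words with $\sum_\alpha\bar\kappa^s_\alpha(f)\le2U$ for all $s$. This sum differs from the regret in scenario $s$ by a known constant. The threshold condition and the restriction together are thus an upper bound of at most $2U$ on each sum. The terms of these sums are non-negative and can be capped at $2U+1$, so the same bound on the number of gates holds.

The conjunction of this circuit with the circuit of $W$ is an instance of $\mathrm{SAT}_h$ with parameter $O(n)$. Since $e(h)<T$, it can be decided in time $O(n^T)$. Binary search on $z$, followed by fixing the input bits one at a time, finds a best word with $O(\log n)$ such decisions. This proves (ii).

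*Lower bound.* Given an instance of $\mathrm{SAT}_h$, increase $n$ by a constant factor so that it is even or prime, as required. Use its circuit to define $W$, and take the scenarios of Lemma 3 or of Theorem 3. In the first two rows $t\ge n$, so $\varepsilon\le\theta/B^a$ and Lemma 3 applies.

A solution with the indicated ratio is a word solution if and only if the circuit is satisfiable. The reduction takes time $n^{3+o(1)}$, and each excluded time is $O(n^{T-2})$. An algorithm with this running time would give $e(h)\le T-2$, contradicting Lemma 7. □

Under (H), the first row with $a=0$ and $K$ large excludes a general conversion of $U^k$-solvability into a scheme running in time $\varphi(k,\varepsilon)|I|^{b}$, for any function $\varphi$ and any constant $b$ independent of $k$. With $a$ large, it excludes a general conversion into time $O((t/\varepsilon)^{K-\delta}|I|^b)$, for any fixed $K\ge2$, $\delta>0$ and $b$.

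## 6 Conclusions

We have shown that the factor $(t/\varepsilon)^k$ and the coefficient size $t/\varepsilon$ in the schemes of [3] are optimal in the oracle model, for $\varepsilon$ between an inverse polynomial and a small constant. Under (H), the running times are nearly optimal for explicit problems as well. A substantially faster scheme for a particular problem must therefore use more than a polynomial nominal algorithm and a pseudo-polynomial exact algorithm.

The determinant and Pfaffian algorithms of [3] do provide more, since they count the solutions with each value vector. A count would reveal our hidden solutions. Whether counting permits a faster general scheme remains open.
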